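# Identifiability and minimax estimation of test effects in dynamic item response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computer-generated testing, each item is used once and the items of a test share one nominal difficulty. Dynamic item response (DIR) models attribute the local dependence in such data to random daily and test effects, whose sizes are estimated under Rasch and normality assumptions. We determine what can be learned without these assumptions. Two items per test identify the test effects if the effects are normal, or if the items belong to a broad class of Rasch ensembles. When both restrictions are dropped, no finite test length is enough. This failure occurs among smooth distributions with exponential tails, arbitrarily close to the standard model, and it shows that Kotlarski's lemma does not extend to the marginal laws of order statistics. We also find the exact order of the resulting loss. With $N$ testing days and $K$ items per test, the minimax error for the variance of the test effects is of order $N^{-1/2}+(K\log N)^{-s}+K^{-2s}$, simultaneously in $N$ and $K$. Here $s$ is the smoothness of the inverse response curve, and $s=1$ requires no smoothness. The lower bound covers all adaptive designs, and the upper bound needs no model for the growth of ability.

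## 1. Introduction

### 1.1. Background

Items that are generated by computer and used once cannot be calibrated individually. All that is known about the items of a test is a common nominal difficulty $a$. The DIR model of Wang, Berger and Burdick (2013) describes a response $X$ to such an item by

$$\Pr(X=1\mid\theta,\varphi,\eta,\varepsilon)=L(\theta+\varphi+\eta-a+\varepsilon),\qquad L(y)=\frac{e^y}{1+e^y}.\tag{1.1}$$

Here $\theta$ is current ability, $\varphi$ is a daily effect, $\eta$ is a test effect and $\varepsilon$ is the deviation of the item from its nominal difficulty. All the random terms are normal, and the variance of $\varepsilon$ is fixed in advance. Test effects of this kind go back to the testlet model of Bradlow, Wainer and Wang (1999). Random item parameters were studied by Sinharay, Johnson and Williamson (2003), among others.

The usual reason for believing that a shared effect can be separated from noise is the lemma of Kotlarski (1967). Two measurements with a common additive effect determine all the distributions involved, up to location, and exponential tails are a sufficient regularity condition [see Evdokimov and White (2012)]. Athey and Haile (2002) asked whether two order statistics would do as well. Cho, Luo and Xiao (2024) proved this for light-tailed errors that are bounded on one side, and Luo (2026) obtained identification under tail conditions. These results use a *joint* distribution. When the items of a test share one difficulty, the data reveal only the *marginal* distribution of each order statistic. Marginals were used by Hernández, Quint and Turansick (2020), who identify an auction model through variation in the number of bidders, under further conditions on the distributions.

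In item response theory, Douglas (2001) and He (2024) proved nonparametric identifiability as the test length tends to infinity. Cui and Xu (2026) showed that, for a known link and a fixed finite set of items, identifiability fails when the latent distribution is unrestricted, and they bounded the ambiguity. In their setting the law of the data is finite-dimensional. In ours, the difficulty ranges over the whole line, so tests of length $K$ supply $K$ observable functions against two unknown ones. One would therefore expect a small $K$ to be enough.

A third related line concerns binomial mixtures [Lord (1969)]. Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) found that a distribution of success probabilities can be resolved at the scales $1/K$ and $(K\log N)^{-1/2}$, the latter over a restricted range of $K$. The same scales appear below. Our target, however, lives on the ability scale, and is separated from the success probabilities by an unknown response curve and an unknown ability process.

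Our results are the following:

1. The joint law of ability plus daily effect is identified.
2. No finite test length identifies the variance of the test effects, even with smooth densities and exponential tails.
3. Either of two familiar restrictions restores identification with two items.
4. Without those restrictions, the minimax error is determined up to constants for every sample size and test length.

### 1.2. Motivating application

The first applied goal of Wang, Berger and Burdick (2013) was to understand the daily and test effects in reading data from MetaMetrics, Inc. The tests they analyzed contained between 2 and 25 single-use items, and they found both kinds of effects to be large. They also suggested extending the model to two-parameter items. This raises three questions.

- Is the presence of test effects a property of the data, or of the assumed distributions?
- Is their size identified once single-use items may vary in discrimination?
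- How accurately can their size be estimated with tests of a given length?

### 1.3. Preview

Section 2 describes the nonparametric model. Section 3 states the results and gives the estimator. Section 4 presents explicit examples, which prove the minimax lower bound. Section 5 discusses implications and open problems. The remaining proofs are in the appendices.

## 2. Nonparametric DIR models

### 2.1. The observation equation

Consider one examinee, and let $X_{t,j,l}$ be the response to item $l$ of test $j$ on day $t$. Write $x_t=\theta_t+\varphi_t$. We assume that

$$X_{t,j,l}=I\{\zeta_{t,j,l}\le x_t+\eta_{t,j}-a_{t,j}\},\tag{2.1}$$

where the $\zeta_{t,j,l}$ are i.i.d. with c.d.f. $F$, and the $\eta_{t,j}$ are i.i.d. with law $G$, mean zero and variance $v$.

Thus $F$ is the response curve averaged over the ensemble of possible items. For two-parameter logistic items with random discrimination $\alpha>0$ and random deviation $\varepsilon$,

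$$F(y)=\mathrm E\,L(\alpha(y+\varepsilon)).\tag{2.2}$$

We call this a *two-parameter ensemble*, and a *Rasch ensemble* when $\alpha=1$. By Lemma 5, every positive density with a continuous and bounded logarithmic derivative arises from (2.2).

The test effects in (2.1) are independent, as in the testlet model. Wang, Berger and Burdick (2013) center them within each day. For normal effects, that form is obtained by moving the day's mean test effect into $\varphi_t$.

### 2.2. The system equation

In the original model, $\theta_t$ is a Gaussian autoregression with a growth term. Here the law of the process $(x_t)$ is arbitrary. We assume only that the three families $(x_t)$, $(\eta_{t,j})$ and $(\zeta_{t,j,l})$ are independent. A *design* chooses each $a_{t,j}$ from the earlier responses and from external randomization.

### 2.3. Model summary

A model consists of $F$, $G$ and the law of $(x_t)$. Two models are *$K$-equivalent* if they give the same law for the data under every design with at most $K$ items per test. Define the *score curves*

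$$m_k(y)=\int F(y+\eta)^k\,G(d\eta),\qquad k=1,\ldots,K.\tag{2.3}$$

Then $m_k(x_t-a)$ is the conditional probability that $k$ specified items of a test are all answered correctly. Also, $m_k$ is the c.d.f. of $\max(\zeta_1,\ldots,\zeta_k)-\eta$. We say that a variable $Z$ has *exponential tails* if $\mathrm Ee^{c|Z|}<\infty$ for some $c>0$.

## 3. Statistical inference for nonparametric DIR models

### 3.1. Identification

Standard arguments reduce the problem to the score curves.

**Proposition 1.** *Two models with the same law of $(x_t)$ and the same $m_1,\ldots,m_K$ are $K$-equivalent. The converse holds among models in which $\zeta$ is centered and $\zeta$, $\eta$ and each $x_t$ have exponential tails.*

Hence any feature of growth or of the daily effects that could be identified from the series $x_t$ is identified from the responses. The presence of test effects is also identified. Indeed, $m_2=m_1^2$ forces $F(\cdot+\eta)=F(\cdot+\eta')$ almost surely for independent draws from $G$. A c.d.f. has no nonzero period, so $G$ must be degenerate.

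The size of the test effects behaves differently. Let $\ell_b(y)=b^{-1}L'(y/b)$ be the logistic density with scale $b$.

**Theorem 2.** *Let $F_0(y)=\mathrm EL(y+\varepsilon)$ be a Rasch ensemble with $\mathrm Ee^{|\varepsilon|}<\infty$ and density $f_0$. Let $G_0$ be any centered law with exponential tails. For every $K\ge1$, $\delta\in(0,1)$ and $b>0$, there are pairs $(F_+,G_+)$ and $(F_-,G_-)$ with identical score curves $m_1,\ldots,m_K$ and with*

$$\operatorname{Var}(G_+)>\operatorname{Var}(G_-).$$

*They can be chosen so that:*

*(i) $F_\pm$ have $C^\infty$ densities $f_\pm$ with $|f_\pm/f_0-1|\le\delta$;*

*(ii) $F_\pm$ are two-parameter ensembles in which each item is drawn, with probability $1-\delta$, from the Rasch ensemble $F_0$;*

*(iii) $G_\pm=G_0*g_\pm$, where $g_\pm$ are symmetric analytic densities with $|g_\pm/\ell_b-1|\le\delta$, whose characteristic functions have no real zeros.*

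Taking $\varepsilon$ and $G_0$ normal, and $b$ and $\delta$ small, places both pairs arbitrarily close to (1.1). All four distributions have exponential tails. The failure is therefore different from the familiar one in which a characteristic function vanishes on an interval.

The c.d.f. of any order statistic of $\zeta_1-\eta,\ldots,\zeta_n-\eta$ is a linear combination of $m_1,\ldots,m_n$. Theorem 2 thus shows that the marginal laws of *all* order statistics, for *all* sample sizes up to $K$, do not identify the classical repeated-measurement model.

Each of two restrictions removes the ambiguity.

**Theorem 3.** *The curves $m_1$ and $m_2$ determine $(F,G)$ within each of the following classes.*

*(a) $G$ is unrestricted, and $F$ is a Rasch ensemble in which $\varepsilon$ is centered and is the sum of a normal variable of unknown variance and an independent bounded variable of unknown law.*

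*(b) $F$ is unrestricted, and $G$ is normal with unknown variance $v\ge0$.*

Proposition 1 and Theorem 3 are proved in Appendix A, and Theorem 2 in Appendix B.

### 3.2. The minimax rate

Suppose that two tests of $K$ items are given on each of $N$ days. Let $Q$ be the quantile function of $F$. For $B>0$, let $\mathcal M_1(B)$ contain all models with

$$\mathrm E|\zeta|^{10}\le B^{10},\qquad \mathrm E|\eta|^{10}\le B^{10},\qquad \sup_t\mathrm E|x_t|^{10}\le B^{10}.$$

For an integer $s\ge2$, let $\mathcal M_s(B)$ be the subclass in which $Q$ is $C^s$ on $[1/4,3/4]$, with $|Q^{(s)}|\le B$ there. No smoothness of $G$ is assumed.

**Theorem 4.** *Fix an integer $s\ge1$. For all $N\ge3$, $K\ge1$ and $B>0$,*

$$\inf_{\text{design},\,\hat v}\ \sup_{\mathcal M_s(B)}\mathrm E|\hat v-v|\ \asymp\ B^2\left\{\frac1{\sqrt N}+\frac1{(K\log N)^s}+\frac1{K^{2s}}\right\},\tag{3.1}$$

*with constants depending only on $s$. The upper bound is attained by a nonadaptive design. The lower bound remains true if $(x_t)$ is known and $F$ is restricted to two-parameter ensembles.*

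In particular, the parametric rate is attainable exactly when $K\gtrsim N^{1/(2s)}/\log N$. Letting $N\to\infty$ shows that the values of $v$ in two $K$-equivalent members of $\mathcal M_s(B)$ differ by at most $C_sB^2K^{-2s}$. Section 4 gives a pair attaining this order.

### 3.3. Computation of the estimator

Draw the difficulties independently from the standard Cauchy density $p$, in units where $B=1$. For a test with difficulty $a$ and number-correct score $R$, put

$$T_r=\frac{I\{R\ge r\}-I\{a\le0\}}{p(a)},\qquad r=1,\ldots,K.$$

This is the special regressor weighting of Lewbel (2000). The event $\{R\ge r\}$ equals $\{a\le Z_r\}$, where $Z_r=x+\eta-\zeta_{(r)}$. Integration over $a$ therefore gives

$$\mathrm E(T_r\mid Z_r)=Z_r,\qquad \mathrm E(aT_r\mid Z_r)=Z_r^2/2.\tag{3.2}$$

Let $\beta_r$ be the $\mathrm{Beta}(r,K-r+1)$ density, so that $\zeta_{(r)}$ has the law of $Q(U)$ with $U\sim\beta_r$. These densities form a basis of the polynomials of degree less than $K$.

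For $u\in[1/3,2/3]$, Lemma 9 gives an explicit polynomial probability density $\kappa$ concentrated near $u$. Let $\pi_0=1,\pi_1,\ldots,\pi_{s-1}$ be its orthonormal polynomials. Expand $\pi_i\kappa=\sum_rb^i_r\beta_r$ and set $T^{(i)}=\sum_rb_r^iT_r$. With primes marking the day's second test, define

$$Y=aT^{(0)}+a'T'^{(0)}-\sum_{i=0}^{s-1}T^{(i)}T'^{(i)}.$$

By (3.2) and the conditional independence of the two tests,

$$\mathrm E(Y\mid x)=v+\int(x-Q)^2\kappa-\sum_{i=0}^{s-1}\left(\int(x-Q)\pi_i\kappa\right)^2=v+d(u),\tag{3.3}$$

where

$$d(u)=\min_{\deg P<s}\int(Q-P)^2\kappa\ \ge0.$$

Ability and the daily effect cancel exactly, and the bias is one-sided. Let $\bar Y(u)$ be the average of $Y$ over days. Draw $u_1,u_2,u_3$ independently and uniformly from $[1/3,2/3]$, and take

$$\hat v=\min\{\bar Y(u_1),\bar Y(u_2),\bar Y(u_3)\}.\tag{3.4}$$

The minimum protects against locations at which $Q$ is steep. Appendix C shows that (3.4) attains (3.1).

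## 4. Explicit examples

A rapid ripple in the response curve can imitate an additional test effect. The mechanism is that of Sheppard's corrections and the quantization theorem [see Widrow, Kollár and Liu (1996)].

Let $F_0$ be a Rasch ensemble whose deviation has a symmetric density $\nu$, and let $g$ be a symmetric density. For $\xi\ge1$ put $\rho=\xi^{-s}/2$, and let $\Theta$ be uniform on $[0,2\pi]$. With $\eta\sim g$ independent of $\Theta$, compare

$$\begin{aligned}&\text{Model I: curve }F_0(y),&&\text{test effect }\eta+\rho\sin\Theta;\\&\text{Model II: curve }F_0(y+\rho\sin\xi y),&&\text{test effect }\eta.\end{aligned}$$

Their variances differ by $\rho^2/2=\xi^{-2s}/8$. We take $\nu$ and $g$ either normal, or both proportional to $(\sin y/y)^{12}$.

The map $y\mapsto y+\rho\sin\xi y$ moves points by at most $1/2$. Its derivative lies in $[1/2,3/2]$, and its derivatives of orders $2,\ldots,s$ are bounded by $1/2$. Hence, with $x_t=0$, both models lie in $\mathcal M_s(B_0)$ for a $B_0$ that does not depend on $\xi$. Both are two-parameter ensembles by Lemma 5.

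Let $B_k=\binom Kk F_0^k(1-F_0)^{K-k}$, and expand

$$B_k(y+\rho\sin\vartheta)=\sum_nc_{k,n}(y)e^{in\vartheta}.$$

The series converges absolutely, uniformly in real $y$. The difference between the probabilities of score $k$ in the two models is

$$\sum_{n\ne0}\int c_{k,n}(y)\,g(y-x+a)\,e^{in\xi y}\,dy.\tag{4.1}$$

All these functions are entire. For $t>0$ write $I_\nu(t)=\int|\nu(y+it)|\,dy$. Since $F_0=L*\nu$ and $1-F_0=(1-L)*\nu$, we have

$$|F_0(y\pm it)|+|1-F_0(y\pm it)|\le I_\nu(t),$$

and hence $\sum_k|c_{k,n}(y\pm it)|\le I_\nu(t)^K$. Move the $n$th contour in (4.1) to imaginary part $t\operatorname{sign}(n)$. The total variation distance for one test is then at most

$$\frac{I_\nu(t)^KI_g(t)}{e^{\xi t}-1},\qquad\text{for all }x,\ a\text{ and }t>0.\tag{4.2}$$

**The normal example.** Let $\nu=g=\mathcal N(0,1)$, so that $I_\nu(t)=e^{t^2/2}$. Choose $\xi^2=2(K+1)\log(8N)$ and $t=\xi/(K+1)$. Then (4.2) equals $8N/(64N^2-1)\le1/(7N)$. Given its score, the response pattern of a test is uniform in both models. Coupling the $2N$ tests one at a time shows that the two laws of the full data are within distance $2/7$, under any adaptive design. The variances differ by at least $c_s(K\log N)^{-s}$.

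**The band-limited example.** Let $\nu=g\propto(\sin y/y)^{12}$, so that $I_\nu(t)\le Ce^{12t}$. Choose $\xi=13(K+1)$ and let $t\to\infty$ in (4.2). The two models are exactly $K$-equivalent, and their variances differ by at least $c_sK^{-2s}$.

**Proof of the lower bound in Theorem 4.** Suppose two models have variances differing by $\Delta$ and data laws at distance $\tau$. Then the two risks of any estimator sum to at least $\Delta(1-\tau)$. The two examples thus give the last two terms of (3.1).

For the first term, fix $F_0$ and compare $G=\mathcal N(0,1)$ with $G=\mathcal N(0,1+cN^{-1/2})$. Even if all test effects are observed, the Kullback–Leibler divergence is $O(c^2)$, so Pinsker's inequality applies for small $c$.

Finally, multiplying all variables by $B/B_0$ maps $\mathcal M_s(B_0)$ onto $\mathcal M_s(B)$, preserves the form (2.2) and multiplies $v$ by $B^2/B_0^2$. ∎

## 5. Conclusions and generalizations

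Single-use items are enough to establish that test effects exist, and to identify the law of ability plus daily effect. An exact value for the size of the test effects needs an additional assumption, such as either of those in Theorem 3. The dependence on that assumption is limited: the worst-case ambiguity in the variance is of order $K^{-2}$ with no smoothness, and smaller for smooth curves. The same conclusions hold for any clustered binary data in which a cluster has an additive random effect and receives one common stimulus, such as a litter given a single dose.

Several questions remain open. The variance gap constructed in Theorem 2 is very small, while the pair attaining the order $K^{-2s}$ has polynomial tails. We do not know whether that order is attained with exponential tails. Nor do we know whether some finite test length identifies all real-analytic curves with exponential tails. Finally, (3.4) is built to attain the optimal rate. Its constants have not been optimized, and its widely spread difficulties would need modification for classroom use.

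## Appendix A: Identification from the score curves

**Proof of Proposition 1.** Given $(x_t)$ and the past, the probability of any response pattern on the next test is a linear combination of $1,m_1,\ldots,m_K$ evaluated at $x_t-a$. This proves the first statement.

For the converse, give two one-item tests on day $t$, at arbitrary fixed difficulties. These determine the joint law of $(x_t+e,x_t+e')$, where $e$ and $e'$ are independent copies of $\eta-\zeta$. For $n\ge2$, the joint cumulant of order $(1,n-1)$ is the $n$th cumulant of $x_t$. The common mean is that of $x_t$. This determines the law of $x_t$, because it has exponential tails.

Characteristic functions of laws with exponential tails have only isolated real zeros. Division therefore gives the law of $e$. It then gives the finite-dimensional laws of $(x_t)$, from one item on each day. Finally, it gives $m_k$ from the observable function $a\mapsto\mathrm Em_k(x_t-a)$. ∎

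**Proof of Theorem 3.** (a) Put $H_k(z)=\int e^{-zy}\,d(F^k)(y)$, which is holomorphic for $|\operatorname{Re}z|<1$. Dividing the characteristic functions of $m_2$ and $m_1$ cancels $G$, and determines $H_2/H_1$ for imaginary $z$ near zero.

With $M_j=\mathrm Ee^{j\varepsilon}$, for every $J$,

$$F(y)=\sum_{j=1}^J(-1)^{j-1}M_je^{jy}+O(e^{(J+1)y})\qquad(y\to-\infty).$$

For $0<\operatorname{Re}z<1$ we have $H_k(z)=z\int e^{-zy}F(y)^k\,dy$. The expansion therefore continues $H_1$ and $H_2$ meromorphically to $\operatorname{Re}z>0$. Both have simple poles at every integer $n\ge2$, and comparison of residues gives

$$\frac{H_2}{H_1}(n)=-\frac{1}{M_n}\sum_{j=1}^{n-1}M_jM_{n-j}\ne0.$$

By induction, the score curves determine $M_n/M_1^n$ for all $n$.

The variance of the normal part of $\varepsilon$ is $\lim2n^{-2}\log(M_n/M_1^n)$. After that part is divided out, the remaining numbers are the moments of a bounded positive variable, and they determine its law. The law of $\varepsilon$ is thus determined up to a shift, which is fixed by centering. Deconvolution of $m_1$ then gives $G$.

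(b) Suppose $(F,v)$ and $(\tilde F,\tilde v)$ have the same $m_1$ and $m_2$, with $v\le\tilde v$. Cancelling a normal characteristic function gives

$$F(y)^k=\mathrm E\tilde F(y+Z)^k,\qquad k=1,2,$$

where $Z\sim\mathcal N(0,\tilde v-v)$. Hence $\tilde F(y+Z)$ has variance zero. This forces $\tilde v=v$, and then $\tilde F=F$. ∎

## Appendix B: Failure of identification at every test length

We construct a convolution operator $D$ that is nearly $0$ at low frequencies, and nearly $-1$ and $+1$ on alternating bands of high frequencies. We then solve the $K$ equations $(1+D)F_+^k=(1-D)F_-^k$ in the limit of an iteration. Each step removes the current error by adding a ripple whose *shape* has $K$ free parameters, in a band that $1\pm D$ nearly annihilates. The idea of correcting errors by ever faster oscillations comes from convex integration [Nash (1954); Gromov (1986)].

In this appendix, $x=\operatorname{Re}z$, $S_r=\{|\operatorname{Im}z|<r\}$, $w=L(1-L)$, and $\Theta$ is uniform on $[0,2\pi]$. Constants may depend on $K$, $\delta$, $b$ and $F_0$. They do not depend on the large parameter $\Lambda$ or on the stage of the iteration.

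A *weight* is a positive function $\mu$ with $\mu(x+y)\le e^{\beta|y|}\mu(x)$, where $\beta=\max(K,1/b)$. Examples are $w$, $\ell_b$, $e^{|x|}$, and $L^k$ and $(1-L)^k$ for $0\le k\le K$. Four lemmas are needed.

**Lemma 5.** *Every positive $C^1$ density $f$ with $f'/f$ bounded is a location–scale mixture of logistic densities.*

*Proof.* Suppose $|f'|\le Af$. For small $c$,

$$f*\ell_c\le f\int e^{A|y|}\ell_c(y)\,dy\le\tfrac32f.$$

Thus $f_1=2f-f*\ell_c\ge f/2$ is a density with $|f_1'|\le7Af_1$, and $f=\frac12f*\ell_c+\frac12f_1$. Repeat the argument with $f_1$. The mass remaining after $n$ steps is $2^{-n}$. ∎

**Lemma 6.** *For $y$ in a complex neighborhood of $(\mathrm E\cos^k\Theta)_{k=1}^K$, there is a polynomial $p$ of degree at most $K$ with $\mathrm E\,p(\cos\Theta)^k=y_k$ for $1\le k\le K$. Its coefficients are bounded holomorphic functions of $y$, and are real when $y$ is real.*

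*Proof.* Take $p(t)=t+\sum_{i=0}^{K-1}c_it^i$. At $c=0$, the Jacobian of $c\mapsto y$ has entries $k\,\mathrm E\cos^{k-1+i}\Theta$. Up to the factors $k$, this is the Gram matrix of $1,\cos\Theta,\ldots,\cos^{K-1}\Theta$, so it is invertible. Apply the holomorphic inverse function theorem. The map has real coefficients, so its local inverse commutes with conjugation. ∎

**Lemma 7.** *Let $0<r\le1$, and let $f$ be holomorphic on $S_r$ with $|f(z)|\le\mu(x)$ for a weight $\mu$. For $\Omega>0$ put $k_\Omega(y)=e^{-y^2}\sin(\Omega y)/(\pi y)$. For real $\omega$ with $|\omega|\ne\Omega$, and for $z\in S_{r/2}$,*

$$\left|\int k_\Omega(y)e^{-i\omega y}f(z-y)\,dy-I\{|\omega|<\Omega\}f(z)\right|\le Cr^{-1}e^{-r\,||\omega|-\Omega|/2}\mu(x).$$

*Proof.* Move the contour to $\operatorname{Im}y=-r/2$. The integrand is the difference of the functions

$$e^{-y^2}e^{i\tau y}f(z-y)/(2\pi iy)$$

for $\tau=\Omega-\omega$ and $\tau=-\Omega-\omega$. For each term with $\tau>0$, move its contour to $\operatorname{Im}y=r/2$, which contributes $f(z)$ from the pole at zero. These contributions combine to give $I\{|\omega|<\Omega\}f(z)$.

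On the final contours, $|e^{i\tau y}|=e^{-r|\tau|/2}$ and $|y|\ge r/2$. The integral of $|e^{-y^2}f(z-y)|$ there is at most $C\mu(x)$. ∎

**Lemma 8.** *Let $\Lambda$ be large and put $\xi_j=\Lambda^{2^j}$ for $j\ge0$. There are real even functions $D_J$ with Gaussian decay such that, for $f$ as in Lemma 7, $D_J*f$ converges on $S_{r/2}$, uniformly relative to $\mu$, to a holomorphic function $Df$. Moreover:*

*(a) $\int D_J\to0$ and $\int y^2D_J\to e^{-\Lambda}$.*

*(b) $|Df(z)|\le C_re^{-\Lambda}\mu(x)$ on $S_{r/2}$.*

*(c) If $j\ge1$, $r\xi_j\ge1$ and $\xi_j\le|\omega|\le K^2\xi_j$, then on $S_{r/2}$,*

$$\left|D(fe^{i\omega\cdot})(z)-(-1)^jf(z)e^{i\omega z}\right|\le Cjr^{-1}e^{-r\xi_j/4}|e^{i\omega z}|\mu(x).$$

*(d) At each real point, the Fourier transforms of $D_J$ converge to a limit in $(-1,1)$.*

*Proof.* Let $\Omega_j=\xi_j/2$ and

$$D_J^0=\sum_{j=1}^J(-1)^j(k_{\Omega_{j+1}}-k_{\Omega_j}).$$

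By Lemma 7 with $\omega=0$, the $j$th term of $D_J^0*f$ is at most $Cr^{-1}e^{-r\xi_j/4}\mu(x)$ in modulus. This gives the convergence.

Taking $f=1$ and $f=z^2$ shows that $\int D_J^0$ and $\int y^2D^0_J$ have limits that are $O(e^{-\Lambda^2/4})$. We can therefore choose $\chi(y)=(c_0+c_1y^2)e^{-y^2}$, with $|c_0|+|c_1|\le Ce^{-\Lambda}$, so that $D_J=D_J^0+\chi$ satisfies (a). Statement (b) follows from the same bounds.

In (c), $|\omega|$ lies between $\Omega_j$ and $\Omega_{j+1}$, so the main terms in Lemma 7 sum to $(-1)^jf(z)$. The distance from $|\omega|$ to $\Omega_i$ is at least $\xi_j/2$ for $i\le j$, and at least $\xi_i/4$ for $i>j$. The errors thus sum to at most $Cjr^{-1}e^{-r\xi_j/4}\mu(x)$. A contour shift bounds the contribution of $\chi$ by $Ce^{-r|\omega|/2}\mu(x)$. Multiplying by $e^{i\omega z}$ gives (c).

For (d), note that $\hat k_\Omega(t)=\Pr(|t+Z|<\Omega)$ with $Z\sim\mathcal N(0,2)$. Hence

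$$1-|\hat D_J^0(t)|\ge\hat k_{\Omega_1}(t)\ge\hat k_1(t)\ge c(1+t^2)e^{-t^2/4}.$$

On the other hand, $|\hat\chi(t)|\le Ce^{-\Lambda}(1+t^2)e^{-t^2/4}$. ∎

**Proof of Theorem 2.**

*Step 1: Setup.* Since $\mathrm Ee^{|\varepsilon|}<\infty$, we have $f_0\asymp w$ on the real line and $|f_0(z)|\le Cw(x)$ on $S_2$. Cauchy's estimate gives $|f_0'(z)|\le Cw(x)$ on $S_1$. Hence $|f_0(z)|\asymp w(x)$ on some strip $S_{r_0}$ with $r_0\le1$.

Fix a small $\gamma\in(0,1/2)$, to be chosen in Step 2. For $r\le r_0$, call $F$ *admissible on $S_r$* if it is holomorphic there, is real on the real line, and satisfies

$$|F(z)-F_0(z)|\le w(x),\qquad|F'(z)/f_0(z)-1|\le\gamma.$$

Such a function obeys $|F(z)|\le CL(x)$ and $|1-F(z)|\le C(1-L(x))$.

We work with holomorphic maps $V$ from a strip to the linear functionals on polynomials $P(u)$ of degree at most $K$. Let $\|V\|_r$ be the least constant $c$ such that

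$$|V(z)[u^k]|\le cL(x)^k,\qquad|V(z)[(1-u)^k]|\le c(1-L(x))^k$$

for all $z\in S_r$ and $0\le k\le K$. The operator $D$ acts on $V$ componentwise, and Lemma 8 applies to each displayed component. Define $U_F(z)[P]=P(F(z))$. Then $\|U_F\|_r\le C$ for admissible $F$.

At stage $n\ge0$, write $\lambda=\xi_{2n}$. We construct $F_+$ and $F_-$, admissible on $S_{2/\lambda}$, whose error

$$\mathcal E=(1+D)U_{F_+}-(1-D)U_{F_-}$$

satisfies

$$\|\mathcal E\|_{1/\lambda}\le\exp(-\lambda^{1/5}).\tag{B.1}$$

Note that $\mathcal E[1]=0$ by Lemma 8(a). At stage $0$, take $F_\pm=F_0$. Then (B.1) follows from Lemma 8(b) with $r=r_0$, for large $\Lambda$.

*Step 2: Removing the error on average.* Put $\rho=\exp(-\lambda^{1/6})$, and let $\mathcal Af(z)=\mathrm Ef(z+\rho\cos\Theta)$. On $S_{1/\lambda}$ define

$$V_\pm=\mathcal AU_{F_\pm}\mp\tfrac12\mathcal A\mathcal E.$$

Then $V_\pm[1]=1$. Since $\mathcal A$ commutes with $D$, on $S_{1/(2\lambda)}$ we have

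$$(1+D)V_+-(1-D)V_-=\mathcal A\mathcal E-\tfrac12(1+D)\mathcal A\mathcal E-\tfrac12(1-D)\mathcal A\mathcal E=0.\tag{B.2}$$

Dropping the subscripts $\pm$, consider the normalized moments

$$y_k(z)=V(z)\left[\left(\frac{u-F(z)}{\rho f_0(z)}\right)^k\right],\qquad1\le k\le K.$$

Admissibility and the bound $|f_0'/f_0|\le C$ give

$$\frac{F(z+\rho\cos\Theta)-F(z)}{\rho f_0(z)}=\cos\Theta+O(\gamma+\rho).$$

Next, expand $(u-F(z))^k$ once in powers of $u$ and once in powers of $1-u$. The two expansions give

$$|\mathcal A\mathcal E(z)[(u-F(z))^k]|\le C\|\mathcal E\|_{1/\lambda}\min\{L(x),1-L(x)\}^k\le C\|\mathcal E\|_{1/\lambda}|f_0(z)|^k.$$

Therefore, uniformly on $S_{1/\lambda}$,

$$|y_k(z)-\mathrm E\cos^k\Theta|\le C\{\gamma+\rho+\exp(K\lambda^{1/6}-\lambda^{1/5})\}.$$

Choose $\gamma$ small and then $\Lambda$ large, so that Lemma 6 applies at every stage. It supplies polynomials $p_z$ with bounded holomorphic coefficients. Set

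$$\Psi(z,\vartheta)=F(z)+\rho f_0(z)p_z(\cos\vartheta).$$

For $\deg P\le K$, the mean of $P(\Psi(z,\Theta))$ is exactly $V(z)[P]$. Hence

$$P(\Psi(z,\vartheta))=V(z)[P]+\sum_{0<|l|\le K^2}W_l(z)[P]\,e^{il\vartheta}.\tag{B.3}$$

For real $\vartheta$ we have $|\Psi|\le CL(x)$ and $|1-\Psi|\le C(1-L(x))$, so $\|W_l\|_{1/\lambda}\le C$. The identity (B.3) extends to complex $\vartheta$.

*Step 3: Hiding the oscillation.* Define

$$F_+^{\rm new}(z)=\Psi_+(z,\lambda^2z),\qquad F_-^{\rm new}(z)=\Psi_-(z,\lambda^4z).$$

On $S_{3/\lambda^4}$ the cosines are bounded, so $|F_\pm^{\rm new}-F_\pm|\le C\rho w(x)$. Cauchy's estimate gives

$$|(F_\pm^{\rm new}-F_\pm)^{(i)}(z)|\le C_i\rho\lambda^{4i}w(x)\quad\text{on }S_{2/\lambda^4},\qquad i\ge0.\tag{B.4}$$

For each $i$, the sum of $\rho\lambda^{4i}$ over all stages is finite, and tends to zero as $\Lambda\to\infty$. For large $\Lambda$, admissibility is therefore preserved at every stage.

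By (B.2) and (B.3), the new error consists only of the terms with $l\ne0$. For $F_+^{\rm new}$, their frequencies are $l\xi_{2n+1}$ and they are acted on by $1+D$. For $F_-^{\rm new}$, their frequencies are $l\xi_{2n+2}$ and they are acted on by $1-D$. In both cases the main term in Lemma 8(c) cancels. Taking $r=1/\lambda$, and using $|e^{i\omega z}|\le e^{K^2}$ on $S_{1/\lambda^4}$, we obtain

$$\|\mathcal E^{\rm new}\|_{1/\lambda^4}\le C(n+1)\lambda e^{-\lambda/4}\le\exp(-\lambda^{4/5}).$$

Since $\lambda^4=\xi_{2n+2}$, this is (B.1) at stage $n+1$.

*Step 4: Passing to the limit.* By (B.4), the iterates converge on the real line together with all their derivatives. For large $\Lambda$, the limits $F_\pm$ satisfy

$$|F_\pm-F_0|\le w,\qquad|f_\pm/f_0-1|\le\delta/2,\qquad|f_\pm'|\le Cw.$$

They are thus c.d.f.'s satisfying (i). Lemma 5, applied to the densities $\{f_\pm-(1-\delta)f_0\}/\delta$, gives (ii).

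Set $g_\pm=(1\pm D)\ell_b$. Lemma 8(b), with $r=\min(b,1)$, gives $|g_\pm/\ell_b-1|\le Ce^{-\Lambda}\le\delta$. By Lemma 8(a), these are symmetric probability densities whose variances differ by $2e^{-\Lambda}$. By Lemma 8(d), their characteristic functions have no real zeros. This gives (iii).

For the iterates at any stage, and for $k\le K$,

$$g_+*F_+^k-g_-*F_-^k=\ell_b*\mathcal E[u^k].$$

Indeed, this holds with $D_J$ in place of $D$ by Fubini's theorem, and the convergence in Lemma 8 allows $J\to\infty$. By (B.1), the right side tends to zero uniformly along the stages. Hence $g_+*F_+^k=g_-*F_-^k$ in the limit. Since $g_\pm$ are symmetric, averaging over $G_0$ shows that the score curves coincide. ∎

## Appendix C: The minimax upper bound

By scaling, take $B=1$. Constants now depend only on $s$. For $K$ below any fixed $K_0$, the estimator $\hat v=0$ has error at most $1\le CK^{-2s}$. We therefore assume $K\ge K_0$, with $K_0$ large.

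The following lemma supplies the density used in Section 3.3. Bounding the Bernstein coefficients of Chebyshev polynomials through a generating function is an idea used by Vinayak et al. (2019). Here the coefficients must also be localized.

**Lemma 9.** *Let $q=2s+2$, let $m$ be an odd integer with $1\le m\le K/(4q)$, and put $h=(Km)^{-1/2}$. For each $u\in[1/3,2/3]$ there is a polynomial probability density $\kappa$ on $[0,1]$ with*

$$\int_0^1\frac{|y-u|^{2s}}{y(1-y)}\kappa(y)\,dy\le Ch^{2s}.\tag{C.1}$$

*If $\deg\pi<s$ and $\int\pi^2\kappa=1$, then $\pi\kappa=\sum_rb_r\beta_r$, where $b_r=0$ unless $cK\le r\le(1-c)K$, and*

$$|b_r|\le C^mK^{-1/2}\exp\{-cK(r/K-u)^2\}.\tag{C.2}$$

*Proof.* Let $n=\lfloor K/2\rfloor$, $k_0=\lfloor nu\rfloor$ and $u_0=k_0/n$. Then $u_0\in[1/4,3/4]$ and $|u-u_0|\le3/K\le3h$. Put

$$W(y)=\left(\frac y{u_0}\right)^{k_0}\left(\frac{1-y}{1-u_0}\right)^{n-k_0}.$$

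The standard bounds on the Bernoulli Kullback–Leibler divergence give

$$\exp\left\{-\frac{n(y-u_0)^2}{y(1-y)}\right\}\le W(y)\le\exp\{-2n(y-u_0)^2\}.\tag{C.3}$$

Also, $W^{1/2}\le W^{4/n}\le Cy(1-y)$ for $n\ge8$.

Let $\mathsf T_m$ be the Chebyshev polynomial, and put $J(y)=\mathsf T_m(y)/(my)$. This is a polynomial because $m$ is odd. We have $|\mathsf T_m(y)|=|\sin(m\arcsin y)|$ on $[-1,1]$, and $|\mathsf T_m(y)|\le(2|y|)^m\le e^{my^2}$ elsewhere on the line. Consequently,

$$|J(y)|\le\min\{1,(m|y|)^{-1}\}e^{my^2}\ \text{ on }\mathbb R,\qquad|J(y)|\ge\tfrac12\ \text{ for }|y|\le1/m.$$

With $A=\sqrt{3q}$ and $\sigma=Amh=A\sqrt{m/K}$, define

$$\kappa_0(y)=J\big((y-u_0)/\sigma\big)^qW(y),\qquad\kappa=\kappa_0\Big/\int_0^1\kappa_0.$$

By (C.3), $\kappa_0\ge c$ for $|y-u_0|\le h$, and

$$0\le\kappa_0(y)\le\min\{1,Ah/|y-u_0|\}^q\,W(y)^{1/2}.$$

Thus $\int\kappa_0\asymp h$. Since $q=2s+2$, (C.1) follows.

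Since $\kappa\ge c/h$ for $|y-u_0|\le h$, the coefficients of $\pi$ in the variable $(y-u_0)/h$ are bounded. The absolute values of the coefficients of $\mathsf T_m$ sum to at most $3^m$. Hence

$$\pi(y)\kappa(y)=h^{-1}W(y)\sum_{j=0}^{qm}d_j\left(\frac{y-u_0}\sigma\right)^j,\qquad\sum_j|d_j|\le C^m.$$

The degree of this polynomial is at most $n+qm\le3K/4$.

Put $K'=K-1$, and form the homogeneous polynomial

$$H(z_1,z_2)=(z_1+z_2)^{K'}(\pi\kappa)\left(\frac{z_1}{z_1+z_2}\right)=K\sum_{k=0}^{K'}b_{k+1}\binom{K'}kz_1^kz_2^{K'-k}.$$

It is divisible by $z_1^{k_0}z_2^{n-k_0}$, which proves the claim about vanishing coefficients. For any other $k$, the number $y=k/K'$ is bounded away from $0$ and $1$, and

$$Kb_{k+1}\binom{K'}ky^k(1-y)^{K'-k}=\mathrm E\left[H(ye^{i\vartheta},1-y)e^{-ik\vartheta}\right],\tag{C.4}$$

where $\vartheta$ is a uniform angle, represented in the period centered at zero.

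At $z_1=ye^{i\vartheta}$ and $z_2=1-y$, we have

$$|z_1+z_2|\le e^{-c\vartheta^2},\qquad|z_1-u_0(z_1+z_2)|\le\Delta:=|y-u_0|+|\vartheta|.$$

Since $K'-n-qm\ge K/5$, it follows that

$$|H|\le h^{-1}C^mW(y)e^{-cK\vartheta^2}(1+\Delta/\sigma)^{qm}.$$

For every $\epsilon>0$, the last factor is at most $C_\epsilon^me^{\epsilon K\Delta^2}$. Taking $\epsilon$ small and using (C.3) gives

$$|H|\le h^{-1}C^m\exp[-cK\{\vartheta^2+(y-u_0)^2\}].$$

By Stirling's formula, the binomial probability on the left of (C.4) is at least $cK^{-1/2}$. Integration over $\vartheta$ therefore gives

$$|b_{k+1}|\le C^m(Kh)^{-1}e^{-cK(y-u_0)^2}.$$

Since $(Kh)^{-1}=\sqrt{m/K}$, this implies (C.2). ∎

**Lemma 10.** *For $u$ uniform on $[1/3,2/3]$, there is a variable $M(u)$ with $\Pr\{M(u)>z\}\le C/z$ such that*

$$|Q(y)-Q(u)|\le\frac{M(u)|y-u|}{\sqrt{y(1-y)}},\qquad0<y<1.\tag{C.5}$$

*For $cK\le r\le(1-c)K$, we have $\mathrm E|\zeta_{(r)}|^{10}\le C$ and, given $u$,*

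$$\|\zeta_{(r)}-Q(u)\|_2\le C\min\{1,\ M(u)(|r/K-u|+K^{-1/2})\}.\tag{C.6}$$

*Proof.* Chebyshev's inequality gives $|Q(y)|\le\{y(1-y)\}^{-1/2}$. For $y\notin[1/4,3/4]$, this proves (C.5) with a constant in place of $M(u)$.

For $y\in[1/4,3/4]$, the difference quotient of $Q$ is at most a constant times the Hardy–Littlewood maximal function at $u$ of the measure $dQ$ restricted to $[1/4,3/4]$. That measure has bounded mass. The maximal function of a finite measure exceeds $z$ on a set of length at most $3/z$ times the mass [Rudin (1987), Theorem 7.4]. This proves the first statement.

At least $cK$ of the $|\zeta_l|$ are as large as $|\zeta_{(r)}|$. This gives the moment bound and the first bound in (C.6). For the second, apply (C.5) and note that $\beta_r(y)/\{y(1-y)\}$ is at most a constant times the $\mathrm{Beta}(r-1,K-r)$ density. That density has mean $r/K+O(1/K)$ and variance $O(1/K)$. ∎

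**Proof of the upper bound in Theorem 4.** Since $d(u)\ge0$,

$$|\hat v-v|\le\min_jd(u_j)+\sum_{j=1}^3|\bar Y(u_j)-v-d(u_j)|.\tag{C.7}$$

*Bias.* For $s=1$, (C.1) and (C.5) give $d(u)\le CM(u)^2h^2$. The minimum of three independent copies of $M(u)$ has tail probability $O(z^{-3})$, and so has a bounded second moment.

For $s\ge2$, let $P$ be the Taylor polynomial of $Q$ at $u$ of degree $s-1$. Both $Q$ and $Q^{(s)}$ are bounded on $[1/4,3/4]$, so the intermediate derivatives are bounded there too. Taylor's theorem on that interval, and the bound on $|Q|$ outside it, give

$$|Q(y)-P(y)|\le C|y-u|^s\{y(1-y)\}^{-1/2}.$$

By (C.1), in both cases,

$$\mathrm E\min_jd(u_j)\le C(Km)^{-s}.\tag{C.8}$$

*Variance.* Condition on $x$ and $u$. Put $Z_*=x+\eta-Q(u)$ and

$$T_*=\frac{I\{a\le Z_*\}-I\{a\le0\}}{p(a)}.$$

We have $(1+|a|)^2/p(a)\le C(1+|a|)^4$. Integration over $a$, followed by the Cauchy–Schwarz inequality, gives

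$$\|(1+|a|)T_*\|_2^2\le C(1+|x|)^5,$$

$$\|(1+|a|)(T_r-T_*)\|_2^2\le C(1+|x|)^4\,\|\zeta_{(r)}-Q(u)\|_2$$

for $cK\le r\le(1-c)K$. Write

$$T^{(i)}=\Big(\sum_rb_r^i\Big)T_*+\sum_rb_r^i(T_r-T_*),$$

where $\sum_rb_r^i=\int\pi_i\kappa$ is $0$ or $1$. Using (C.2), (C.6) and $\min(1,z)^{1/2}\le z^{1/4}$, we obtain

$$\|(1+|a|)T^{(i)}\|_2\le C(1+|x|)^{5/2}\{1+C^mM(u)^{1/4}K^{-1/8}\}.$$

The two tests of a day are conditionally independent. Hence, for a constant $C_1\ge2$,

$$\|Y\|_2\le C(1+|x|)^5\{1+C_1^mM(u)^{1/2}K^{-1/4}\}.$$

Given $(x_t)$ and $u$, the daily values of $Y$ are independent, with common mean $v+d(u)$ by (3.3). Also, $\mathrm E|x_t|^{10}\le1$ and $\mathrm EM(u)^{1/2}\le C$. Combining these facts with (C.7) and (C.8) yields

$$\mathrm E|\hat v-v|\le C(Km)^{-s}+CN^{-1/2}+CN^{-1/2}C_1^mK^{-1/4}.\tag{C.9}$$

*Choice of $m$.* Let $m$ be the largest odd integer not exceeding

$$\max\left\{1,\ \min\left(\frac K{4q},\ \frac{\log N}{16s\log C_1}\right)\right\}.$$

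Then $m\ge c\min(K,\log N)$, so the first term of (C.9) is at most $C\{K^{-2s}+(K\log N)^{-s}\}$.

Also, $C_1^m\le CN^{1/(16s)}$. If $K\ge N^{1/(4s)}$, the last term of (C.9) is at most $CN^{-1/2}$. Otherwise $K^s<N^{1/4}$, and the last term is at most $CN^{-7/16}\le C(K\log N)^{-s}$. This proves the upper bound in (3.1). ∎
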